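# The Exact Price of Wrong Predictions in Online Fair Division

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider indivisible goods that arrive one at a time and must each be given at once to one of $n$ agents. Against an adaptive adversary, a constant approximation to proportionality up to one good (PROP1) becomes possible if each agent's maximum item value (MIV) is predicted. We determine what is lost when the predictions are off by a factor $\eta$. For algorithms that are $a$-PROP1 under exact predictions, the best ratio as $\eta\to\infty$ is
$$\frac{n\ln\frac{n}{(n-1)a}}{\ln\ln\eta},$$
including the leading constant. This holds for every $n\ge2$ and every $a$ below the optimal ratio for exact predictions, even though that ratio is unknown. The same formula holds for predictions of total values, where only the order of magnitude for fixed $n$ was known. We also give bounds that are tight uniformly in $n$ and $\eta$. In particular, a $(1/2-o(1))$-PROP1 allocation can be guaranteed under errors as large as $\exp(\exp(o(n)))$.

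## 1 Introduction

Systems that allocate ad impressions, compute jobs or donated food on arrival often rely on forecasts. A forecast of the *largest* future value is especially fragile, since a single outlier determines the truth. A fairness guarantee built on such a forecast is useful only if it survives large errors.

We study this issue in online fair division, with *proportionality up to one good* (PROP1) as the benchmark (Conitzer et al., 2017). Without information about the future, an adaptive adversary can drive the PROP1 ratio to zero (Neoh & Teh, 2026; Du & Sun, 2026). Choo et al. (2026) introduced *maximum item value* (MIV) predictions and obtained the ratio $1/n$ when they are exact. This has since been raised to $1/2$ (Du & Sun, 2026) and $19/30$ (Neoh & Teh, 2026).

Inexact predictions are less well understood. If the predictions overestimate by at most a known factor $\eta$, Choo et al. (2026) convert any $\alpha$-PROP1 algorithm into one with ratio $\Theta(\alpha/\eta)$. For predictions of *total* values, Chen (2026) recently showed that errors are much cheaper. The optimal ratio there is $\Theta(1/\ln\ln\eta)$, once both $n$ and the ratio $a<1$ promised under exact predictions are fixed. Chen's potential can also be applied to MIV predictions, where it gives a ratio of order $1/(\ln n+\ln\ln\eta)$.

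These results leave open the roles of $a$ and $n$. In this work, we ask *how much protection against a wrong prediction is given up by promising more under correct ones*, and whether additional agents make errors more or less costly.

### 1.1 Our Contributions and Paper Outline

**1. A limit on all algorithms (Section 3).** Let $\sigma=a(n-1)/n$. An algorithm that is $a$-PROP1 under exact predictions has ratio at most $(1+o(1))\,n\ln(1/\sigma)/\ln\ln\eta$ under error $\eta$. This holds even if it knows $\eta$ and only one prediction is wrong (Theorem 3.1).

**2. Tight bounds for all $n$ and $\eta$ (Section 4).** We introduce a potential that weights agents by their rank in need. It gives each agent a ratio of order $\min\{1,n/\ln\ln\eta_i\}$, where $\eta_i$ is the error of her own prediction (Theorem 4.4). For large errors, this improves on the bound from Chen's potential by a factor of order $n$. It also determines the optimal ratio in the known-error model of Choo et al. (2026) up to absolute constants (Corollary 4.5).

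**3. The exact frontier (Section 5).** We transform any algorithm for exact predictions into one that loses arbitrarily little of its guarantee and comes arbitrarily close to the constant $n\ln(1/\sigma)$ (Theorem 5.1). We then show that the same constant is optimal for total-value predictions, for every $a<1$ (Theorem 5.3).

## 2 Preliminaries and Related Work

There are $n\ge2$ agents, indexed by $[n]=\{1,\dots,n\}$, with nonnegative additive valuations $v_i$. A finite set $G$ of goods arrives online, and its size is not known in advance. When a good arrives, its values are revealed and it is irrevocably added to one of the bundles $A_1,\dots,A_n$.

### 2.1 Fairness Notion

With $\max\varnothing=0$, write
$$T_i=v_i(G),\qquad M_i=\max_{g\in G}v_i(g),\qquad P_i=v_i(A_i)+\max_{g\in G\setminus A_i}v_i(g).$$
Note that $M_i\le P_i\le T_i$, and that $P_i$ never decreases as goods are allocated.

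**Definition 2.1 (PROP1 ratio).** The *ratio* of agent $i$ is $\rho_i=\min\{1,nP_i/T_i\}$, with $\rho_i=1$ if $T_i=0$. An allocation is *$\alpha$-PROP1* if $\rho_i\ge\alpha$ for all $i$.

### 2.2 Predictions and Their Errors

The algorithm is given a prediction $p_i>0$ of each $M_i$. Rescaling each valuation, we assume $p_i=1$. The *error* for agent $i$ is $\eta_i=\max\{M_i,1/M_i\}$. The one-sided error $\varepsilon$ of Choo et al. (2026) corresponds to $M_i\in[1/\eta,1]$ with $\eta=1/(1-\varepsilon)$.

**Definition 2.2 (Consistency and smoothness).** An algorithm is *$a$-consistent* if it returns an $a$-PROP1 allocation whenever all $\eta_i=1$. Its *smoothness* $\beta(\eta)$ is the infimum of $\min_i\rho_i$ over instances with all $\eta_i\le\eta$.

Let $a_n^*$ be the supremum of the achievable consistencies. Its value is open, but $a_n^*\ge19/30$ (Neoh & Teh, 2026).

**Definition 2.3 (Frontier).** $S_n(a)$ is the supremum of $\liminf_{\eta\to\infty}\beta(\eta)\ln\ln\eta$ over all $a$-consistent algorithms. We define $S_n^{\mathrm{tot}}(a)$ in the same way when $p_i$ predicts $T_i$ instead of $M_i$.

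### 2.3 The Adversary

The adversary is adaptive and our algorithms are deterministic. Our adversaries succeed against every sequence of recipients, so they defeat randomized algorithms with probability one.

### 2.4 Other Related Work

**Online fair division.** Du & Sun (2026) combine $1/2$-consistency with the ratio $\Omega(1/\log(n|G|))$ under arbitrary MIV predictions. Our bounds do not depend on $|G|$. Exact totals permit exact PROP1 (Neoh et al., 2025). Cohen et al. (2026) and Chen & Long (2026) study non-adaptive adversaries. The notion of consistency comes from learning-augmented algorithms (Lykouris & Vassilvitskii, 2021).

**Techniques we build on.** Rounds of geometrically increasing goods appear in the impossibility proofs of Neoh & Teh (2026) and Chen (2026). We tune them against $n-1$ agents at once. Exponential potentials were used for online fairness by Benadè et al. (2018), and were normalized by the running maximum by Du & Sun (2026). Paying for changes of scale with a density on logarithmic scales is due to Chen (2026), as are the quotas in Theorem 5.3. Our truncation of values extends the way Choo et al. (2026) set aside one most valuable good. Rank-weighted sums are classical (Yager, 1988). Our main new tools are the inequality for such sums in Lemma 4.1 and the reduction in Theorem 5.1.

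## 3 Consistency Limits Smoothness

We first show how the promise made to $n-1$ agents can be turned against the remaining one.

**Theorem 3.1.** *Let $a,\beta\in(0,1]$, $\sigma=a(n-1)/n$ and $h=\lceil n/\beta\rceil+1$. Suppose that an $a$-consistent algorithm is $\beta$-PROP1 whenever $M_1=\dots=M_{n-1}=1$ and $M_n\in[1/\eta,1]$. Then $\ln\eta<n\sigma^{-h}\ln h$.*

*Proof.* Suppose not. Let $R=\lceil n\sigma^{-h}\rceil$ and $\gamma_r=h^{r-R}$ for $r\in[R]$, so that $\gamma_1\ge1/\eta$. In round $r$, the adversary offers up to $h$ goods. The $k$th is worth $\sigma^{h-k}$ to each agent $i<n$ and $\gamma_r$ to agent $n$. The round ends as soon as agent $n$ receives a good.

If agent $n$ misses all $h$ goods of some round $r$, the adversary stops. Then $M_i=1$ for $i<n$ and $M_n=\gamma_r$. Also $P_n\le\gamma_1+\dots+\gamma_r<\gamma_rh/(h-1)$ and $T_n\ge h\gamma_r$. Hence $\rho_n<n/(h-1)\le\beta$, a contradiction.

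Otherwise all $R$ rounds are completed. Consider the running value of $Z=\sum_{i<n}v_i(A_i)-\sigma T_1$. A round that ends with its $k$th good changes $Z$ by
$$(1-\sigma)\sum_{j=1}^{k-1}\sigma^{h-j}-\sigma^{h-k+1}=-\sigma^h.$$
Thus $Z\le-n$ after round $R$. The adversary now offers a last good, worth $1$ to each $i<n$ and $0$ to agent $n$. All predictions are then exact, and $Z\le-n+1-\sigma$. Therefore
$$\sum_{i<n}P_i\le\sigma T_1+Z+(n-1)<\sigma T_1=(n-1)\frac{aT_1}{n},$$
which contradicts $a$-consistency. ∎

For fixed $n$ and $a$, the theorem forces $h\to\infty$ as $\eta\to\infty$. It then gives $\ln\ln\eta\le(1+o(1))(n/\beta)\ln(1/\sigma)$, and so we obtain the following.

**Corollary 3.2.** *Every $a$-consistent algorithm has $\limsup_{\eta\to\infty}\beta(\eta)\ln\ln\eta\le n\ln\frac{n}{(n-1)a}$.*

## 4 A Rank-Weighted Potential

A sum of exponentials is usually analyzed by comparison with a lottery that serves each agent with probability $1/n$. To match Section 3, we need a potential that is kept in check by serving *one* well-chosen agent with constant probability.

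Fix $\lambda>0$, $\omega>1$, $b>0$ and $q\in(0,1]$ such that
$$b\ln\omega+1-e^{-\lambda}\le q\,(1-1/\omega).\tag{1}$$
This implies $\lambda<\ln\omega$. For $w\in\mathbb R_{\ge0}^n$ with sorted entries $w_{(1)}\ge\dots\ge w_{(n)}$, define
$$\Phi(w)=\sum_{k=1}^n\omega^{k-1}w_{(k)}.$$
The sorted order minimizes this sum over all orderings. Hence $\Phi$ is monotone, and raising one entry by $\Delta$ raises $\Phi$ by at most $\omega^{n-1}\Delta$.

**Lemma 4.1.** *Let $w\in\mathbb R_{\ge0}^n$ and $x\in[0,1]^n$. Put $w^0_i=w_ie^{\lambda x_i}$, and obtain $w^j$ from $w^0$ by multiplying entry $j$ by $e^{-\lambda nx_j/b}$. Then some $j\in[n]$ satisfies*
$$q\,\Phi(w^j)+(1-q)\,\Phi(w^0)\le\Phi(w).$$

*Proof idea.* Line up the agents by weight. Serving agent $j$ lowers her weight enough to move her back a distance proportional to $x_j$. Everyone she passes moves forward one place, which divides their contribution by $\omega$. Thus she saves a constant fraction of the potential in a whole window of the line. A covering argument bounds the total increase in terms of the heaviest window. The full proof is in Appendix A.1.

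To handle unknown scales, we use
$$\pi(z)=\frac1{(e^2+|z|)\ln^2(e^2+|z|)},\qquad s(c)=-\ln\pi(\ln c).$$
The function $\pi$ integrates to $1$ over $\mathbb R$, and $\ln\pi$ is $1$-Lipschitz. Also $s(c)=s(1/c)>1$, the function $s$ is increasing on $[1,\infty)$, and $s(\eta)=(1+o(1))\ln\ln\eta$.

Our algorithms keep a *ledger* with a scale $c_i$ and a debt $d_i$ for each agent, both initially $0$. To *record* a good $g$ with recipient $k$, we perform the following updates in order, for every $i$:
$$y_i\gets\min\{v_i(g),c_i\},\qquad d_i\gets d_i+y_i-\frac nb\,y_i\mathbf 1[i=k],\qquad c_i\gets\max\{c_i,v_i(g)\}.$$
The weight of agent $i$ is $w_i=\pi(\ln c_i)e^{\lambda d_i/c_i}$, or $0$ if $c_i=0$. With $\ln0=-\infty$, the potential of the ledger is
$$\Gamma=\frac{\Phi(w)}{n\omega^{n-1}}+\frac1n\sum_{i}\int_{\ln c_i}^\infty\pi(z)\,dz.$$
Initially $\Gamma=1$. The next two lemmas are proved in Appendix A. Lotteries appear only in the analysis.

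**Lemma 4.2.** *For every ledger and every good, there is a* favored *agent $j$ with the following property. If the recipient is drawn from a lottery that picks $j$ with probability at least $q$, then recording the good does not increase $\Gamma$ in expectation. If $y_j=0$, this holds for every lottery.*

**Lemma 4.3.** *Suppose that the goods in $H\subseteq G$ have been recorded, that $\Gamma\le C$ for some $C\ge1$, and that $c_i>0$. Then there is $Y_i\ge0$ with $Y_i+c_i\le P_i$ and*
$$v_i(H)\le\frac nb\,Y_i+\frac{c_i}{\lambda}\bigl(n\ln\omega+\ln(Cn)+s(c_i)\bigr).\tag{2}$$
*The last term is an increasing function of $c_i$.*

> **Algorithm 1** (parameter $\lambda>0$). Set $\omega=e^{2\lambda}$, $q=1$ and $b=(e^{-\lambda}-e^{-2\lambda})/(2\lambda)$. Give each good to an agent who minimizes the resulting value of $\Gamma$, and record it.

**Theorem 4.4.** *Let $\xi_i=(\ln n+s(\eta_i))/n$. Algorithm 1 gives every agent $i$ the ratio*
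$$\rho_i\ge\min\left\{\frac{e^{-\lambda}-e^{-2\lambda}}{2\lambda},\ \frac{\lambda}{2\lambda+\xi_i}\right\}.$$

*Proof.* Condition (1) holds with equality, so $\Gamma\le1$ throughout by Lemma 4.2. We may assume $T_i>0$. At the end $c_i=M_i$, and Lemma 4.3 gives $T_i\le nP_i\max\{1/b,\ 2+\xi_i/\lambda\}$. ∎

For example, take $n=10$ and $\lambda=1/2$. The allocation is $0.23$-PROP1 even if every prediction is wrong by a factor of $10^{100}$, in either direction.

Now let $\alpha^*(n,\eta)$ be the supremum of the ratios that can be guaranteed when all errors are known to be at most $\eta$. Tuning $\lambda$ and taking $a=\beta$ in Theorem 3.1 gives the following (Appendix A.4).

**Corollary 4.5.** *Let $L=\frac1n\ln(1+\ln\eta)$. For one-sided as well as two-sided errors,*
$$\alpha^*(n,\eta)=\Theta\!\left(\frac{\ln(2+L)}{1+L}\right)$$
*with absolute constants. As $L\to\infty$, we have $\alpha^*=(1+o(1))(\ln L)/L$, uniformly in $n$. If $n\to\infty$ and $L\to0$, then $\alpha^*\ge1/2-o(1)$.*

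Thus a constant ratio is achievable exactly when $\eta\le\exp(\exp(O(n)))$.

## 5 The Exact Frontier

Theorem 4.4 never promises more than $1/2$. We now attain the bound of Section 3 at every consistency below the optimum. Since the optimum is unknown, we treat an algorithm for exact predictions as a black box.

**Theorem 5.1.** *Let $\mathcal B$ be a deterministic $a'$-consistent algorithm. Let $0<a<a'$ and $0<\lambda<\ln\frac n{(n-1)a}$. There are a deterministic online algorithm and a constant $C=C(n,a,a',\lambda)$ such that, on every instance:*

1. *every agent with $\eta_i=1$ has $\rho_i\ge a$, whatever the errors of the other agents;*
2. *every agent has $\rho_i\ge n\lambda/(s(\eta_i)+C)$.*

We choose the parameters in the following order.

- Take $a<a_1<a_2<a'$ such that $q:=1-a_2(n-1)/n$ exceeds $1-e^{-\lambda}$.
- Take $\omega$ large and then $b$ small, so that (1) holds.
- Take $\theta\in(0,1]$ with $a_2(1-e^{-\theta})\ge a_1\theta$.
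- Set $K=\ln(4n)/\theta$, $\tau=(a_1-a)/(2nK)$ and $N=\lceil\tau^{-2}\rceil$.

A good is *small* for agent $i$ if $v_i(g)\le\tau$, and *large* otherwise. Its *size* $u_i\in[0,1]$ is $v_i(g)/\tau$ if it is small and $\min\{v_i(g),1\}$ if it is large. Each agent has one balance for small goods and one for large goods, both initially $0$. Let $\Psi$ be the average of $e^{\theta D}$ over the $2n$ balances $D$.

> **Algorithm 2.** When a good $g$ arrives:
>
> 1. Call $g$ *reserved* if, for some agent $i$, it is among the first $N$ goods that are large for $i$, or it is the first good with $v_i(g)\ge1$.
> 2. If $g$ is reserved, pass it to $\mathcal B$ with values $\min\{v_i(g),1\}$, and follow $\mathcal B$.
> 3. Otherwise, give $g$ to an agent $k$ who minimizes $\Gamma+\Psi$ after the following update. The good is recorded in the ledger, and each agent $i$ adds $u_i\,(a_1/n-\mathbf 1[i=k])$ to her balance for its type.

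*Proof sketch of Theorem 5.1.* Indivisibility hurts a correctly predicted agent only while her total value is small. The black box is therefore needed for only boundedly many goods, and these affect only the constant $C$. For the other goods, consider the lottery that picks the favored agent with probability $q$ and each other agent with probability $a_2/n$. It controls $\Psi$, which gives consistency, and $\Gamma$, which gives smoothness. The full proof is in Appendix B.1.

Together with Corollary 3.2, this gives our main result.

**Corollary 5.2.** *For every $n\ge2$ and every $0<a<a_n^*$, and in particular for every $0<a<19/30$,*
$$S_n(a)=n\ln\frac{n}{(n-1)a}.$$

Lemma 4.2 can also be combined with the quotas that Chen (2026) uses for predicted totals (Appendix B.2).

**Theorem 5.3.** *For every $n\ge2$ and every $0<a<1$, we have $S_n^{\mathrm{tot}}(a)=n\ln\frac{n}{(n-1)a}$.*

**Discussion.** The formula has a simple reading. The other agents are together owed a fraction $\sigma=a(n-1)/n$ of the goods. An agent can therefore be passed over $h$ times in a row about once in $\sigma^{-h}$ attempts. An error of $\eta$ allows roughly $\ln\eta$ attempts, each on a fresh scale. Solving $\sigma^{-h}=\ln\eta$ gives the ratio $n/h$.

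For fixed $n$ and $a$, knowing $\eta$ does not improve the constant, since Theorem 3.1 allows this knowledge. By Corollary 4.5, an algorithm that knows $\eta$ and abandons constant consistency gains a factor of order $\ln\ln\ln\eta$. For totals, Chen (2026) shows that $1$-consistency forces smoothness $O((\ln\eta)^{-1/(n+1)})$. Hence $S_n^{\mathrm{tot}}$ drops from $n\ln\frac n{n-1}>1$ to $0$ at $a=1$.

## 6 Conclusion

We determined the asymptotic tradeoff between consistency and smoothness for online PROP1, and found that it is the same for MIV and total-value predictions. We also showed that the MIV error compatible with a constant ratio grows doubly exponentially with the number of agents.

Several questions remain. Corollary 5.2 does not cover the endpoint $a=a_n^*$. The constant $C$ in Theorem 5.1 is large, and the exact tradeoff at moderate errors is open. So is the limiting ratio in Corollary 4.5 when $n\to\infty$ with $L>0$ fixed.

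## References

Benadè, G., Kazachkov, A. M., Procaccia, A. D., and Psomas, C.-A. How to make envy vanish over time. *EC*, 2018.

Chen, T. Online fair division with unreliable predictions. arXiv:2612.26547, 2026.

Chen, T. and Long, J. Randomized online fair division: High-probability and expected realized fairness. arXiv:2609.23577, 2026.

Choo, D., Fu, W., Khu, D., Neoh, T. Y., Poon, T.-Y., and Teh, N. Approximate proportionality in online fair division. *ICML*, 2026. arXiv:2508.03253.

Cohen, S., Teh, N., and Wooldridge, M. Online fair division under an oblivious adversary. arXiv:2609.28333, 2026.

Conitzer, V., Freeman, R., and Shah, N. Fair public decision making. *EC*, 2017.

Du, Y. and Sun, A. Online fair division: Pushing the frontier of approximate proportionality. arXiv:2609.13650, 2026.

Lykouris, T. and Vassilvitskii, S. Competitive caching with machine learned advice. *Journal of the ACM*, 68(4), 2021.

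Neoh, T. Y., Peters, J., and Teh, N. Online fair division with additional information. arXiv preprint, 2025.

Neoh, T. Y. and Teh, N. Closing gaps in online fair division. arXiv:2609.05310, 2026.

Yager, R. R. On ordered weighted averaging aggregation operators in multicriteria decisionmaking. *IEEE Transactions on Systems, Man, and Cybernetics*, 18(1), 1988.

# Appendix

## A Omitted Proofs from Section 4

### A.1 Proof of Lemma 4.1

Let $\nu$ be the measure on $[0,n)$ with density $\omega^y\ln\omega/(\omega-1)$, so that $\nu([k-1,k))=\omega^{k-1}$. A *layout* partitions $[0,n)$ into sets $I_1,\dots,I_n$, each a finite union of intervals of total length $1$. Its *cost* for $u\in\mathbb R_{\ge0}^n$ is $\sum_iu_i\nu(I_i)$.

Every layout costs at least $\Phi(u)$. Indeed, if $k$ agents have $u_i>r$, they occupy a set of length $k$, whose $\nu$-measure is at least $\nu([0,k))$. Integrating over $r\ge0$ proves the claim.

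Relabel the agents so that $w_1\ge\dots\ge w_n$, and take $I_k=[k-1,k)$. Let $\mu$ be the measure that equals $w_k^0\nu$ on $I_k$ and vanishes outside $[0,n)$. Its total mass satisfies $|\mu|\ge\Phi(w^0)$.

Put $\kappa=(b/n)\ln\omega$ and $t_k=\lambda x_k/\kappa$, so that $w^j_j=\omega^{-t_j}w^0_j$. The *window* of a point $z\in I_k$ is $J(z)=[z,z+t_k)$. Let $U=\sup_{z\in[0,n)}\mu(J(z))$.

**Step 1: the saving from a window.** We claim that for every $j$ and every $z\in I_j$,
$$\Phi(w^j)\le|\mu|-(1-1/\omega)\,\mu(J(z)).\tag{3}$$
For $z\le z'\le j$, direct integration gives
$$(1-1/\omega)\,\mu([z,z'))=\mu(I_j)\,(\omega^{z'-j}-\omega^{z-j}).\tag{4}$$
Let $f=\min\{z+t_j,n\}$. We exhibit a layout for $w^j$ and compare its cost with $|\mu|$.

*Case 1: $f<j$.* Here $f=z+t_j$. Keep the layout. The saving is
$$\mu(I_j)(1-\omega^{-t_j})\ge\mu(I_j)\,\omega^{f-j}(1-\omega^{-t_j}),$$
and the right side equals $(1-1/\omega)\mu([z,f))$ by (4).

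*Case 2: $f\ge j$.* Move $I_j$ to $[f-1,f)$, and shift everything in $[j,f)$ one unit to the left. The shift saves $(1-1/\omega)\mu([j,f))$. The cost of agent $j$ becomes $\mu(I_j)\omega^{f-j-t_j}\le\mu(I_j)\omega^{z-j}$. By (4), this saves at least a further $(1-1/\omega)\mu([z,j))$.

This proves (3). Choosing $j$ so that the supremum over $z\in I_j$ equals $U$, we get $\Phi(w^j)\le|\mu|-(1-1/\omega)U$.

**Step 2: the total increase.** Since $\lambda x_k=\kappa t_k$,
$$|\mu|-\Phi(w)=\sum_k\mu(I_k)(1-e^{-\kappa t_k})=\int\!\!\int_{J(z)}\kappa e^{-\kappa(y-z)}\,dy\,d\mu(z).$$
For each $y$, let $E_y=\{z\in[0,n):y\in J(z)\}$. If $z\in E_y$, then $E_y\cap[z,\infty)\subseteq[z,y]\subseteq J(z)$. Letting $z$ approach $\inf E_y$ within $E_y$ shows that $\mu(E_y)\le U$.

The set $E_y$ is empty unless $0\le y<n+\lambda/\kappa$, and $y-z\ge\max\{0,y-n\}$ for $z\in E_y$. Exchanging the integrals therefore gives
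$$|\mu|-\Phi(w)\le U\left(\kappa n+\int_0^{\lambda/\kappa}\kappa e^{-\kappa r}dr\right)=U\,(b\ln\omega+1-e^{-\lambda}).$$
By (1), this is at most $q(1-1/\omega)U$. Together with Step 1,
$$q\,\Phi(w^j)+(1-q)\Phi(w^0)\le|\mu|-q(1-1/\omega)U\le\Phi(w).\qquad∎$$

### A.2 Proof of Lemma 4.2

Let $x_i=y_i/c_i$, or $0$ if $c_i=0$, and take $j$ from Lemma 4.1. If agent $k$ is the recipient, the debt update changes $w$ to $w^k$. Since $\Phi(w^k)\le\Phi(w^0)$ for every $k$, any lottery that picks $j$ with probability at least $q$ has $\mathbb E[\Phi(w^k)]\le\Phi(w)$. If $y_j=0$, then $w^j=w^0$, so $\Phi(w^0)\le\Phi(w)$ and every lottery works.

It remains to show that raising a scale does not increase $\Gamma$. We follow the calculation of Chen (2026, Lemma 3.2). Fix $d_i$, and let $r=\lambda d_ie^{-z}$. As a function of $z=\ln c_i$, the weight $\pi(z)e^r$ is continuous, and for $z\neq0$ its derivative is
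$$\pi(z)e^r\bigl((\ln\pi)'(z)-r\bigr)\le\pi(z)e^r(1-r)\le\pi(z).$$
So raising the scale from $c$ to $c'$ raises $w_i$ by at most $\int_{\ln c}^{\ln c'}\pi$. This includes the case $c=0$, since then $d_i=0$ and $\pi(z)\to0$ as $z\to-\infty$. The first term of $\Gamma$ thus rises by at most $\frac1n\int_{\ln c}^{\ln c'}\pi$, and the second term falls by exactly this amount. ∎

### A.3 Proof of Lemma 4.3

Let $Y_i$ be the sum of $y_i$ over the recorded goods that agent $i$ received. For each recorded good $g$, the difference $v_i(g)-y_i$ is the increase that $g$ causes in $c_i$. Summing over $H$ gives
$$v_i(H)=c_i+d_i+\frac nb\,Y_i.$$
From $w_i\le\Phi(w)\le Cn\omega^{n-1}$ we get $\lambda d_i/c_i\le(n-1)\ln\omega+\ln(Cn)+s(c_i)$. Since $\lambda<\ln\omega$, inequality (2) follows.

If agent $i$ received every good that raised $c_i$, then $v_i(A_i\cap H)=Y_i+c_i$. Otherwise, let $g$ be the last such good that she missed. Her scale just after $g$ was $v_i(g)$, and all later increases came from goods that she received. Hence $v_i(A_i\cap H)+v_i(g)\ge Y_i+c_i$. In both cases $P_i\ge Y_i+c_i$.

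Finally, for any constant $B\ge0$, the derivative of $e^z(B+s(e^z))$ is at least $e^z(B+s(e^z)-1)>0$. This proves the monotonicity. ∎

### A.4 Proof of Corollary 4.5

**Achievability.** We have $\ln(e^2+\ln\eta)\le2+nL\le n(1+L)$. Thus every $\xi_i$ is at most
$$\xi:=L+\frac{3\ln n+2+2\ln(1+L)}n\le L+\ln(1+L)+3.$$
We apply Theorem 4.4 with three choices of $\lambda$.

- For bounded $L$, the choice $\lambda=1$ gives a ratio bounded away from $0$.
- As $L\to\infty$, take $\lambda=\ln L-3\ln\ln L$. The first term in the minimum is $(1+o(1))(\ln^2L)/(2L)$, and the second is at least $(1-o(1))(\ln L)/L$.
- If $n\to\infty$ and $L\to0$, then $\xi\to0$. With $\lambda=\sqrt\xi$, both terms are at least $1/2-o(1)$.

**Impossibility.** Suppose that the ratio $\alpha>0$ is guaranteed under one-sided error $\eta$. Apply Theorem 3.1 with $a=\beta=\alpha$, so that $\sigma\ge\alpha/2$ and $h\le n/\alpha+2$. It gives $1+\ln\eta<2n\sigma^{-h}\ln h$, and hence
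$$nL<(n/\alpha+2)\ln(2/\alpha)+\ln(2n)+\ln\ln h.$$
Dividing by $n$ yields $L\le\frac1\alpha\bigl(\ln\frac1\alpha+O(1)\bigr)$, with an absolute constant. Thus $\alpha\le(1+o(1))(\ln L)/L$ as $L\to\infty$. For bounded $L$, the bound $\alpha\le1$ suffices. ∎

## B Omitted Proofs from Section 5

### B.1 Proof of Theorem 5.1

Let $F$ be the set of reserved goods and let $H=G\setminus F$. Note that $|F|\le n(N+1)$.

**The invariant.** For a good in $H$, consider the lottery that picks the favored agent with probability $q$ and each other agent with probability $a_2/n$. Since $q\ge a_2/n$, every agent is picked with probability at least $a_2/n$.

By Lemma 4.2, $\Gamma$ does not increase in expectation. By concavity, $1-e^{-\theta u}\ge u(1-e^{-\theta})$ for $u\in[0,1]$. So a term $e^{\theta D}$ that is updated with size $u$ is multiplied, in expectation, by at most
$$e^{\theta ua_1/n}\Bigl(1-\frac{a_2}n(1-e^{-\theta u})\Bigr)\le\exp\Bigl(\frac un\bigl(a_1\theta-a_2(1-e^{-\theta})\bigr)\Bigr)\le1.$$
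The algorithm does at least as well as this lottery, so $\Gamma+\Psi\le2$ throughout. In particular, $\Gamma\le2$ and every balance is at most $K$.

**Part 1.** Suppose that $M_i=1$. Imagine extending the input of $\mathcal B$ by one good worth $0$ to agent $i$ and $1$ to everyone else. All predictions are exact on this input, because $F$ contains a good worth $1$ to agent $i$. The extra good does not affect her ratio, and her values were not truncated. Hence
$$v_i(A_i\cap F)+\max_{g\in F\setminus A_i}v_i(g)\ge\frac{a'}n\,v_i(F).$$

Let $D_{\rm small}$ and $D_{\rm large}$ be her final balances. By their definition,
$$v_i(A_i\cap H)=\frac{a_1}n\,v_i(H)-\tau D_{\rm small}-D_{\rm large}.$$
Since $T_i\ge1$, we have $\tau D_{\rm small}\le\tau KT_i$. If $H$ contains no good that is large for $i$, then $D_{\rm large}=0$. Otherwise she has seen at least $N$ large goods, so $T_i\ge N\tau\ge1/\tau$ and $D_{\rm large}\le K\le\tau KT_i$. Adding the two displays gives
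$$P_i\ge\frac{a_1}nT_i-2\tau KT_i=\frac anT_i.$$

**Part 2.** We may assume $T_i>0$. We have $v_i(F)\le n(N+1)P_i$. If $c_i=0$, then $v_i(H)=0$. Otherwise, apply Lemma 4.3 with $\Gamma\le2$, and use monotonicity to replace $c_i$ by $M_i\ge c_i$. Since $M_i\le P_i$ and $s(M_i)=s(\eta_i)$, we obtain $T_i\le P_i\,(s(\eta_i)+C)/\lambda$, where
$$C=\lambda n(N+1)+\lambda n/b+n\ln\omega+\ln(2n).\qquad∎$$

### B.2 Proof of Theorem 5.3

All predicted totals equal $1$. As before, let $\sigma=a(n-1)/n$.

**Impossibility.** Fix $\sigma'\in(0,\sigma)$. Take $\delta>0$ so small that $\delta'=\delta/(1-\sigma')$ satisfies $\sigma'+n\delta'<\sigma$. Consider an $a$-consistent algorithm with $\beta=\beta(\eta)>0$. Let $h=\lceil n/\beta\rceil+1$ and $R=\lceil(\sigma')^{-h}/\delta\rceil$.

We play rounds as in Theorem 3.1. The $k$th good of round $r$ is now worth $\delta(\sigma')^{h-k}$ to each $i<n$ and $h^{r-R-2}$ to agent $n$. A new round starts only if the running total $T_1$ is at most $1-\delta'$. Each round adds between $\delta(\sigma')^h$ and $\delta'$ to $T_1$. So there are at most $R$ rounds, and no agent's total exceeds $1$.

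Suppose that agent $n$ receives a good in every round. By the computation in Theorem 3.1, the other agents together receive at most $\sigma'T_1$. Add a last good that brings every total to $1$; it is worth less than $\delta'$ to each $i<n$. All predictions are now exact, but $\sum_{i<n}P_i\le\sigma'+n\delta'<\sigma$. This contradicts consistency.

So agent $n$ misses all $h$ goods of some round. At that point, end with a good that is worth $0$ to her and brings the other totals to $1$. As in Theorem 3.1, $\rho_n<\beta$. The error is at most $h^{R+1}$, so $\ln\eta<(R+1)\ln h$. Therefore $\limsup\beta(\eta)\ln\ln\eta\le n\ln(1/\sigma')$, and we let $\sigma'$ increase to $\sigma$.

**The algorithm.** Fix $0<\lambda<\ln(1/\sigma)$ and $\lambda_2>0$. Choose $0<\delta<\min\{a/n,1-a\}$ such that $q:=1-\sigma-2\delta$ exceeds $1-e^{-\lambda}$. Then choose $\omega$ and $b$ satisfying (1).

In terms of the running values of $T_i$, $P_i$ and $A_i$, the quota of Chen (2026) is $z_i=0$ if $P_i\ge a/n$, and otherwise
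$$z_i=\frac{r_i}{D_i},\qquad\text{where } r_i=\frac an-v_i(A_i)\text{ and } D_i=1-T_i+P_i-v_i(A_i).$$
We set $z_i=\infty$ if $P_i<a/n$ and $D_i=0$. Call agent $i$ *active* while $P_i<\delta$.

In Phase 1, each good goes to an agent who minimizes the resulting value of $\sum_iz_i+\delta\Gamma$. It is recorded with value $0$ for the agents who are no longer active when it arrives. The first good that would raise some $T_i$ above $1$ starts Phase 2. In that phase, a fresh copy of Algorithm 1 with parameter $\lambda_2$ allocates all remaining goods.

**The invariant.** We show that $\sum_iz_i+\delta\Gamma\le a+\delta<1$ throughout Phase 1. Equality holds initially.

We first recall the argument of Chen (2026) that a quota $z_i\le1$ does not increase in expectation if agent $i$ is picked with probability at least $z_i$. A zero quota stays zero. Otherwise let $v=v_i(g)$. If $v\ge r_i$, the quota becomes zero whoever receives $g$. If $v<r_i\le D_i$, the new quota is at most $(r_i-v\mathbf 1[i\text{ is picked}])/(D_i-v)$. Its expectation is at most $(r_i-z_iv)/(D_i-v)=z_i$.

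Let $j$ be the favored agent. Pick each $i\ne j$ with probability $z_i$, and pick $j$ with the remaining probability, which is at least $z_j$. If $j$ is inactive, then $y_j=0$. If $j$ is active, then $z_j\ge a/n-\delta$ because $D_j\le1$, so she is picked with probability at least
$$1-(a+\delta)+(a/n-\delta)=q.$$
In both cases Lemma 4.2 applies, and the invariant is preserved.

**Consistency.** Under exact predictions, Phase 2 never starts and every $T_i$ ends at $1$. If $P_i<a/n$, then $r_i>D_i$ and $z_i>1$, contrary to the invariant.

**Smoothness.** Suppose that $T_i\in[1/\eta,\eta]$, and let $c=\max\{P_i,T_i/\eta\}$. Then $c\in[\eta^{-2},\eta]$ and $c\ge M_i$.

If agent $i$ is inactive at the end of Phase 1, the goods of that phase are worth at most $1\le P_i/\delta$ to her. Otherwise her true values were recorded throughout that phase, and Lemma 4.3 applies with $C=1/\delta$. It also applies to Phase 2, with $C=1$. Replacing the scales by $c$ and adding the two phases gives
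$$T_i\le c\,\Bigl(C'+\bigl(\tfrac1\lambda+\tfrac1{\lambda_2}\bigr)s(\eta^2)\Bigr),$$
where $C'$ does not depend on the instance or on $\eta$. For large $\eta$, the factor multiplying $c$ is less than $\eta$, which forces $c=P_i$. Hence
$$\liminf_{\eta\to\infty}\beta(\eta)\ln\ln\eta\ge\frac{n}{1/\lambda+1/\lambda_2}.$$
Letting $\lambda_2\to\infty$ and $\lambda\to\ln(1/\sigma)$ completes the proof. ∎
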